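\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{A higher-order robust test for delayed Granger causality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doubly robust tests for Granger causality need two nuisance estimators whose errors have a product of order $o(n^{-1/2})$. This fails when the lag order is large relative to the smoothness of the dynamics, and long delays are usually thought to make matters worse. We show that delay relaxes the requirement. Suppose that under the null the target series is Markov of order $q$, and that its transition density is estimated, by any method, with $L^2$ error $\delta$. We construct a statistic that compares the target with the cause $k$ periods earlier and has null bias $O(\delta^{\lceil k/q\rceil})$. It needs no model for the cause, no second estimator and no mixing condition. Any polynomial learning rate therefore gives an asymptotically exact test with $n^{-1/2}$ local power, once $k$ is a large enough constant. When the cause is serially dependent, the same test can also detect effects at short lags. The exponent is optimal: the detection boundary is $n^{-1/2}+\delta^{\lceil k/q\rceil}$. For $\beta$-H\"older dynamics with $\beta\le q/16$, the delay at which root-$n$ testing becomes possible is of order $q^2/\beta$.
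\end{abstract}

\section{Introduction}

Neural networks are now a common way to ask whether one time series helps to predict another, the notion of causality due to Granger (1969, 1980); see Tank et al.\ (2022). One reason is the length of the lags involved. Economic policy acts after long delays (Friedman, 1961), while kernel tests such as those of Su and White (2008) and Nishiyama et al.\ (2011) can accommodate only a few lags.

Hui, Liu and Song (2025) gave a deep learning test designed for this situation. Building on Chernozhukov et al.\ (2018) and Zhou et al.\ (2023), they combine one network for the target with a second network for the law of the cause given the lags of the target. The two errors multiply in the bias, and each is assumed to be $o(n^{-1/4})$. Shi and Shah (2026) allow nonstationary data and general learners under the corresponding product condition. Tian, Waterbury and D\"uker (2026) give a related kernel method.

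The product condition brings the curse of dimensionality back. With $q$ lags and smoothness $\beta$, the network rate used by Hui et al.\ is $n^{-\beta/(2\beta+2q)}$ up to logarithms, which is $o(n^{-1/4})$ only if $\beta>q$. Some restriction is unavoidable (Shah and Peters, 2020; Bodik and Pasche, 2024). For independent data, the product rate cannot be improved from estimation accuracy alone (Balakrishnan, Kennedy and Wasserman, 2023).

The known improvements use further structure. Higher-order influence functions exploit smoothness, but still need it to grow with the dimension (Robins et al., 2008, 2009). Gu et al.\ (2026) exploit the function class behind the learner. Bonhomme, Jochmans and Weidner (2026) and Bonhomme et al.\ (2026) construct higher-order orthogonal moments from a likelihood or from moment conditions for the nuisance parameter. Closest in spirit are Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). They obtain higher-order robustness to black-box errors from independent non-Gaussian treatment noise, and show that Gaussian noise rules it out.

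We show that a time series has a source of higher-order robustness that a cross-section lacks: the time between cause and effect. Under the null, information about $X_{t-k}$ can reach $Y_t$ only through the intermediate values of $Y$. Weighting by the inverse of an estimated transition density nearly randomizes those values. Each block of $q$ weights lets through a fraction $O(\delta)$ of the information, and the fractions multiply. This gives three results.

First, a single weighted covariance has null bias $O(\delta^r)$, where
\[
r=\lceil k/q\rceil
\]
(Theorem \ref{t:finite}). The cause may be any adapted process, with arbitrary feedback from the target. The innovations may be Gaussian.

Second, the resulting test has asymptotically exact size and $n^{-1/2}$ local power whenever $\delta=o_p(n^{-1/(2r)})$ (Theorems \ref{t:null}--\ref{t:boot}). In the simulation designs of Hui et al., it detects every local mean shift that depends on the $p$ lags of the cause, including shifts at lag one. Here a polynomial rate with any positive exponent suffices, for every $q$ (Proposition \ref{p:omnibus}).

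Third, no test has a better exponent (Theorem \ref{t:minimax}). The need for delay also persists when the smoothness is known (Theorem \ref{t:holder}).

Several ingredients are borrowed. With exact weights, our moment condition is the inverse probability weighted form of the hypothesis of no direct effect (Robins, 1986); Thams et al.\ (2023) study tests of such hypotheses. The forgetting of initial conditions by products of positive kernels goes back to Birkhoff (1957). The lower bounds use random signs on small cells, as in Robins et al.\ (2009), and hide information in the digits of a variable, as in Shah and Peters (2020). To our knowledge, the growth of the order of robustness with the delay, and its exact value, are new.

Section \ref{s:test} defines the test and Section \ref{s:theory} gives its theory. Section \ref{s:examples} treats additive autoregressions and H\"older classes, and Section \ref{s:conclusion} concludes. Assumptions and proofs are in the Appendix.

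\section{Hypotheses and test statistic}\label{s:test}

Let $\F_t=\sigma(X_u,Y_u:u\le t)$, $\bY_t=(Y_t,\dots,Y_{t-q+1})$ and $\bX_t=(X_t,\dots,X_{t-p+1})$. We test
\begin{equation}\label{H0}
\mathrm H_0:\quad P(Y_t\in\cdot\mid\F_{t-1})=F(\cdot\mid\bY_{t-1})\quad\text{for all $t$ and some kernel $F$}.
\end{equation}
This is non-causality in distribution. As with any finite-lag test, it includes the statement that $q$ lags of $Y$ suffice. It agrees with non-causality in mean when $Y_t$ is its conditional mean plus an i.i.d.\ innovation independent of the past. The hypothesis says nothing about how $X$ is generated.

Fix a compact interval $I$ with midpoint $\bar y$, and let $\pi$ be the uniform law on $I$. The series may leave $I$. Let $f(y\mid z)$ be the density of $F(\cdot\mid z)$ on $I$ with respect to $\pi$.

Fix a delay $k\ge1$. We observe the series at times $-n_0,\dots,n$, where $k+p+q\le n_0\le n$. An estimator $\widehat f$ is trained on the observations up to time $-k-q$. It may be a mixture density network or anything else, and it enters the theory only through
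\[
\delta=\delta_n=\|\widehat f-f\|_{L^2(\pi^{q+1})}.
\]
Write $\En$ for the average over $t=1,\dots,n$. Define the weights
\begin{equation}\label{weights}
\Lambda_t=\one\{Y_{t-k-q+1},\dots,Y_t\in I\}\prod_{u=t-k+1}^{t}\frac1{\widehat f(Y_u\mid\bY_{u-1})},
\end{equation}
and let $\Lambda_t^0$ be the same expression with $f$ in place of $\widehat f$.

Choose a feature $w_t$ of the distant past, which is $\F_{t-k}$-measurable with $|w_t|\le1$. Choose also a feature $h_t=h(Y_t,\bY_{t-1})$ of the present, with $|h|\le1$ and $\int h(y,z)\pi(dy)=0$ for every $z$. Our statistic is
\begin{equation}\label{stat}
S_n=\En\big[(w_t-\bar w)\Lambda_th_t\big],\qquad \bar w=\frac{\En[\Lambda_tw_t]}{\En[\Lambda_t]},
\end{equation}
with $0/0=0$. It is essential that $\bar w$ uses the same weights as $S_n$. With $J$ pairs $(w^j,h^j)$, put $\mathrm{KS}_n=\max_{j\le J}\sqrt n\,|S_n^j|$.

For effects on the mean, a convenient choice follows Bierens (1990). Draw $(\mu,\nu)\in\mathbb R^{q+p}$ from a density, and use the four pairs formed from the real and imaginary parts of
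\begin{equation}\label{features}
w_t=\exp(i\nu^\top\arctan\bX_{t-k}),\qquad h(y,z)=\frac{y-\bar y}{|I|}\exp(i\mu^\top z),
\end{equation}
where $\arctan$ acts on each coordinate.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{description}
\item[Step 1.] Train $\widehat f$ on the first part of the $Y$ series, and clip it away from $0$ and $\infty$.
\item[Step 2.] Compute the weights \eqref{weights}, the summands $\widehat\zeta_t^j=(w_t^j-\bar w^j)\Lambda_th_t^j$, and $\mathrm{KS}_n$.
\item[Step 3.] With $\xi_t$ i.i.d.\ standard normal, let $\widehat c_\alpha$ be the $1-\alpha$ quantile, given the data, of $\max_j\sqrt n\,|\En[\xi_t\widehat\zeta_t^j]|$.
\item[Step 4.] Reject $\mathrm H_0$ if $\mathrm{KS}_n>\widehat c_\alpha$.
\end{description}

\section{Theory}\label{s:theory}

Let $\mathcal T=\F_{-k-q}$ be the information available for training. Unless stated otherwise, $C$ denotes a constant that depends only on $q$, $k$ and the density bound $\kappa$ of Assumption \ref{a:basic}.

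\subsection{Effect of the estimation error}

The weighted moment $\Lambda_th_t$ has a conditional bias of order $\delta$. The key fact is that, up to order $\delta^r$, this bias is a constant multiple of the conditional mean of $\Lambda_t$.

\begin{lemma}\label{l:contract}
Suppose $\mathrm H_0$ and Assumption \ref{a:basic} hold. There are a number $c$ and a function $b$ on $I^q$, determined by $f$, $\widehat f$ and $h$, such that for all $t\ge1$,
\[
\E[\Lambda_t(h_t-c)\mid\F_{t-k}]=\one\{\bY_{t-k}\in I^q\}\,b(\bY_{t-k}),
\]
with $|c|\le C\delta$, $\|b\|_\infty\le C$ and $\|b\|_{L^2(\pi^q)}\le C\delta^r$.
\end{lemma}

The constant $c$ is unknown, but \eqref{stat} does not change when a constant is subtracted from $h_t$. So $c$ need not be estimated.

To cover size and power together, suppose that the conditional density of $Y_t$ on $I$ given $\F_{t-1}$ is
\begin{equation}\label{alt}
f(y\mid\bY_{t-1})\{1+\theta s_t(y)\},\qquad 0\le\theta\le\tfrac12,\quad |s_t|\le1,
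\end{equation}
where the function $s_t(\cdot)$ is $\F_{t-1}$-measurable and otherwise arbitrary. The null corresponds to $\theta=0$. The part of the departure that the features can see is
\[
\gamma_n=\En\big[(w_t-\bar w^0)\Lambda_t^0h_ts_t(Y_t)\big],\qquad \bar w^0=\En[\Lambda_t^0w_t]/\En[\Lambda_t^0].
\]

\begin{theorem}\label{t:finite}
Suppose \eqref{alt} and Assumption \ref{a:basic} hold. Then, for every $n$,
\[
|S_n-\theta\gamma_n|\le C(\delta^r+\theta\delta+\theta^2)+R_n,\qquad \E[R_n^2\mid\mathcal T]\le C/n.
\]
In particular, $|S_n|\le C\delta^r+R_n$ under $\mathrm H_0$.
\end{theorem}

The theorem uses neither stationarity nor mixing. For $q<k\le2q$, it gives the second-order bias of a doubly robust test from a single estimator. Every further $q$ periods of delay give one more order.

\subsection{Asymptotic null distribution}

For a stationary process, define
\[
w^0=\E[\Lambda_t^0w_t]/\E[\Lambda_t^0],\qquad \zeta_t=(w_t-w^0)\Lambda_t^0h_t.
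\]
From now on $S_n$ and $\zeta_t$ are vectors over the $J$ pairs, and $\Sigma=\E[\zeta_t\zeta_t^\top]$.

\begin{theorem}\label{t:null}
Suppose $\mathrm H_0$ and Assumptions \ref{a:basic} and \ref{a:rate} hold. Then $\zeta_t$ is a martingale difference sequence, and
\[
\sqrt n\,S_n=\sqrt n\,\En[\zeta_t]+o_p(1)\rightsquigarrow N(0,\Sigma).
\]
\end{theorem}

The only rate condition is $\sqrt n\,\delta_n^r\to0$ in probability. If $\delta_n=O_p(n^{-a})$ for some $a>0$, it holds for every $k>q/(2a)$. The training sample may be a vanishing fraction of the data, provided the rate condition still holds.

\subsection{Consistency and asymptotic local power}

Under a fixed alternative of the form \eqref{alt}, the estimator may absorb part of the effect. We therefore allow $\delta_n$ to be of order $\theta$.

\begin{corollary}\label{c:consistent}
Let $r\ge2$, and let $C_0,\gamma_0>0$. There is $\theta_0>0$ with the following property. Suppose Assumption \ref{a:basic} holds and \eqref{alt} holds with a fixed $\theta\in(0,\theta_0]$. Suppose also that, with probability tending to one, $\delta_n\le C_0\theta$ and $|\gamma_n|\ge\gamma_0$ for one of the pairs. Then $\mathrm{KS}_n\to\infty$ in probability.
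\end{corollary}

Local alternatives are described in Assumption \ref{a:local} by their score $s_t$, which need not be bounded.

\begin{theorem}\label{t:local}
Let $P$ be a null law satisfying Assumptions \ref{a:basic} and \ref{a:rate}, and let $P_n$ satisfy Assumption \ref{a:local}. Then, under $P_n$,
\[
\sqrt n\,S_n\rightsquigarrow N(\Gamma,\Sigma),\qquad \Gamma=\E[\zeta_ts_t].
\]
\end{theorem}

To interpret $\Gamma$, let $P^*$ have density $\Lambda_t^0/\E[\Lambda_t^0]$ with respect to $P$. Under $P^*$, each of $Y_{t-k+1},\dots,Y_t$ is drawn from $\pi$ independently of its past, while $X$ continues to follow its own mechanism. The shift $\Gamma$ is proportional to the covariance of $w_t$ and $h_ts_t$ under $P^*$. So the test sees effects with delay at least $k$. It also sees more recent effects, to the extent that they are predictable $k$ periods ahead.

\subsection{Bootstrap}

The windows in \eqref{weights} overlap, but the leading term in Theorem \ref{t:null} is a martingale. Independent multipliers therefore suffice, and the network is trained only once.

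\begin{theorem}\label{t:boot}
Let $0<\alpha<1$. The rejection probability of Algorithm 1 tends to $\alpha$ under the conditions of Theorem \ref{t:null}. It tends to one under those of Corollary \ref{c:consistent}. Under those of Theorem \ref{t:local}, its limit exceeds $\alpha$ whenever $\Gamma\ne0$.
\end{theorem}

\subsection{Optimality}

We use the structure-agnostic formulation of Balakrishnan et al.\ (2023). Fix a function $\widehat f$, one pair $(w,h)$, and numbers $\gamma_0>0$ and $0<\alpha<1/4$. Define two classes of laws.
\begin{itemize}
\item $\mathcal N(\delta)$ contains the laws that satisfy $\mathrm H_0$, Assumption \ref{a:basic} and $\|f-\widehat f\|_{L^2(\pi^{q+1})}\le\delta$.
\item $\mathcal A(\theta,\delta)$ contains the laws that satisfy \eqref{alt}, Assumption \ref{a:basic}, the same error bound, and $P(|\gamma_n|\ge\gamma_0)\ge1-\alpha$.
\end{itemize}

The lower bound uses a very simple alternative $Q_\theta$. Under $Q_\theta$, the $X_t$ are independent fair signs. Given $X$, the $Y_t$ are independent on $[0,1]$ with densities
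\[
1+\theta X_{t-k}\sgn(y-\tfrac12).
\]
Thus $\E[Y_t\mid\F_{t-1}]=\frac12+\frac\theta4X_{t-k}$. With $w_t=X_{t-k}$ and $h=\sgn(y-\frac12)$, we have $\gamma_n=1-(\En X_{t-k})^2\to1$.

\begin{theorem}\label{t:minimax}
(i) There are constants $c_0,C_1,C_2>0$, depending only on $(q,k,\kappa,\alpha,\gamma_0)$, such that the following holds for $\delta\le c_0$. The test that rejects when $|S_n|>C_1(n^{-1/2}+\delta^r)$ has size at most $\alpha$ on $\mathcal N(\delta)$. It has power at least $1-2\alpha$ on $\mathcal A(\theta,\delta)$ whenever
\[
C_2(n^{-1/2}+\delta^r)\le\theta\le c_0.
\]

(ii) Let $I=[0,1]$, $\kappa=1/2$, $\widehat f\equiv1$ and $\delta\le1$. Any test of size at most $\alpha$ on $\mathcal N(\delta)$ has power at most $\alpha+2\theta\sqrt n$ against $Q_\theta$. Its power is at most $\alpha$, for every $n$, if
\[
\theta\le(\delta/2r)^r.
\]
Part (ii) remains true if $\mathcal N(\delta)$ is restricted to stationary, geometrically $\beta$-mixing Markov processes of order $q$.
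\end{theorem}

The detection boundary is therefore of order $n^{-1/2}+\delta^{\lceil k/q\rceil}$. The least favorable null passes the value of $X_{t-k}$ forward through the fine digits of $Y$, in $r$ hops of at most $q$ periods. Each hop costs a factor of order $\delta$, and no intermediate step is visible in the data.

The gain also requires a null in distribution. If only the mean of $Y_t$ is restricted, $X$ may write directly into the digits of $Y_{t-1}$.

\begin{proposition}\label{p:mean}
Let $k\ge2$ and $\theta\le1/4$. Suppose a test has size at most $\alpha$ for all stationary processes with $\E[Y_t\mid\F_{t-1}]=m(Y_{t-1})$ and $\|m-\frac12\|_\infty\le\theta/2$. Then its power against $Q_\theta$ is at most $\alpha$.
\end{proposition}

\section{Examples}\label{s:examples}

\subsection{Additive autoregressions}

Consider the model
\begin{equation}\label{additive}
Y_t=m(\bY_{t-1})+n^{-1/2}\Delta_t+\varepsilon_t,
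\end{equation}
where $\varepsilon_t\sim N(0,\sigma^2)$ is independent of $\F_{t-1}$, $m$ is bounded on $I^q$, and $\Delta_t$ is a fixed function of the past. The null law $P$ omits the term in $\Delta_t$, and we assume $\E\Delta_t^2<\infty$ under $P$. The alternative changes only this equation, from time $-n_0$ on. If $P$ is stationary and ergodic and $n_0/n$ converges, the Gaussian likelihood gives Assumption \ref{a:local} with $s_t=\Delta_t\varepsilon_t/\sigma^2$.

Plugging bounded estimates of $m$ and $\sigma$ into the normal density, and clipping, gives $\delta\lesssim\|\widehat m-m\|_{L^2(\pi^q)}+|\widehat\sigma-\sigma|$. So a regression network is enough. At the rate $n^{-\beta/(2\beta+2q)}$ quoted in the Introduction, our rate condition holds for every $\beta>0$ as soon as $\lceil k/q\rceil>1+q/\beta$.

\begin{proposition}\label{p:omnibus}
In model \eqref{additive}, let $k>q$, let $P$ satisfy Assumption \ref{a:rate}, and use the features \eqref{features}. Then $\Gamma\ne0$ for almost every $(\mu,\nu)$ if and only if $\E^*[\Delta_t\mid\bX_{t-k},\bY_{t-1}]$ is not $P^*$-almost surely a function of $\bY_{t-1}$. This holds in each of the following cases.
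\begin{enumerate}
\item[(a)] $\Delta_t=\Delta(\bX_{t-k},\bY_{t-1})$, and $\Delta_t$ is not $P^*$-almost surely a function of $\bY_{t-1}$. There is no further condition on $X$.
\item[(b)] $\Delta_t=\Delta(\bX_{t-1},\bY_{t-1})$, and $\Delta(\cdot,z)$ is not almost everywhere constant for a set of $z\in I^q$ of positive measure. Under $P$, $X$ is a Gaussian AR($p$) process with nonzero $p$th coefficient, independent of $Y$.
\end{enumerate}
\end{proposition}

Case (b) covers local versions of all four alternatives simulated by Hui et al.\ (2025). Their effects begin at lag one, and $\bX_{t-k}$ serves as an instrument for $\bX_{t-1}$. The Gaussian autoregression is used only for power. Validity does not depend on it.

\subsection{H\"older transition densities}

Theorem \ref{t:minimax} treats the learner as a black box. We now ask how much delay is needed when the smoothness is known.

Let $Y_t\in I=[0,1]$ and $X_t\in[-1,1]$. Let $\mathcal H$ be the set of transition densities on $[0,1]^{q+1}$ with values in $[\frac12,2]$ and $\beta$-H\"older norm at most a fixed $B>1$. Take $w_t=X_{t-k}$, $h=\sgn(y-\frac12)$, $\gamma_0=4^{-k-q}/2$ and $n_0=n$.

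Call delay $k$ \emph{root-$n$ testable} if, for every $\alpha\in(0,1/4)$, there are a constant $A$ and tests with two properties for all large $n$. The size is at most $\alpha$ under every null with $f\in\mathcal H$. The power is at least $1-2\alpha$ under every law \eqref{alt} with $f\in\mathcal H$, $\theta=An^{-1/2}$ and $P(|\gamma_n|\ge\gamma_0)\ge1-\alpha$.

\begin{theorem}\label{t:holder}
Let $\beta>0$ and $q\ge1$.

(i) Delay $k$ is root-$n$ testable if $\lceil k/q\rceil\ge1+(q+1)/(2\beta)$.

(ii) It is not root-$n$ testable if $\big\lceil k/(\lfloor q/2\rfloor+1)\big\rceil<\lceil q/2\rceil/(4\beta)$.

In particular, when $\beta\le q/16$, root-$n$ testing is impossible for $k\le q^2/(32\beta)$ and possible for $k\ge2q^2/\beta$.
\end{theorem}

\section{Conclusion}\label{s:conclusion}

The number of lags on which the target depends makes Granger causality harder to test, while the delay of the cause makes it easier. For a black-box learner, the trade-off between them is exactly the exponent $\lceil k/q\rceil$. A sufficiently long fixed delay restores the parametric rate for any polynomial learning rate.

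These are results about rates for fixed $q$ and $k$, and we report no numerical experiments. The variance of the weights can grow exponentially in $k$, and the signal from a short-lag effect decays with the autocorrelation of the cause. In practice, $k$ should therefore be no larger than the accuracy of the learner requires. We prove consistency only for effects below a fixed size. Finding the smallest attainable variance at a given order of robustness, and closing the constant-factor gap in Theorem \ref{t:holder}, remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Balakrishnan, S., Kennedy, E.H., Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

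Bierens, H.J. (1990). A consistent conditional moment test of functional form. \emph{Econometrica} 58, 1443--1458.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 219--227.

Bodik, J., Pasche, O.C. (2024). Granger causality in extremes. arXiv:2407.09632.

Bonhomme, S., Jochmans, K., Newey, W.K., Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K., Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Friedman, M. (1961). The lag in effect of monetary policy. \emph{J. Polit. Econ.} 69, 447--466.

Granger, C.W.J. (1969). Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 424--438.

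Granger, C.W.J. (1980). Testing for causality: a personal viewpoint. \emph{J. Econ. Dyn. Control} 2, 329--352.

Gu, Y., Yin, Q., Cai, T., Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hall, P., Heyde, C.C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

Hui, Y., Liu, C., Song, X. (2025). Deep learning based doubly robust test for Granger causality. arXiv:2509.15798.

Jin, J., Mackey, L., Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. \emph{NeurIPS}; arXiv:2507.02275.

Kolmogorov, A.N., Tikhomirov, V.M. (1961). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. Ser. 2} 17, 277--364.

Mackey, L., Syrgkanis, V., Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.

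Nishiyama, Y., Hitomi, K., Kawasaki, Y., Jeong, K. (2011). A consistent nonparametric test for nonlinear causality---specification in time series regression. \emph{J. Econometrics} 165, 112--127.

Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. \emph{Math. Modelling} 7, 1393--1512.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 335--421.

Robins, J., Tchetgen Tchetgen, E., Li, L., van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.

Shah, R.D., Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.

Shi, J., Shah, R.D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

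Su, L., White, H. (2008). A nonparametric Hellinger metric test for conditional independence. \emph{Econometric Theory} 24, 829--864.

Tank, A., Covert, I., Foti, N., Shojaie, A., Fox, E.B. (2022). Neural Granger causality. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 44, 4267--4279.

Thams, N., Saengkyongam, S., Pfister, N., Peters, J. (2023). Statistical testing under distributional shifts. \emph{J. R. Stat. Soc. B} 85, 597--663.

Tian, Y., Waterbury, A., D\"uker, M.-C. (2026). RKHS-based inference for nonlinear Granger causality via conditional centering. arXiv:2609.22007.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Yang, Y., Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

Zhou, Y., Shi, C., Li, L., Yao, Q. (2023). Testing for the Markov property in time series via deep conditional generative learning. \emph{J. R. Stat. Soc. B} 85, 1204--1222.
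\par}

\appendix
\section*{Appendix}

\section{Assumptions}

\begin{assumption}\label{a:basic}
For some $\kappa\in(0,1)$, we have $f\le1/\kappa$ on $I\times\mathbb R^q$ and $f\ge\kappa$ on $I^{q+1}$. The estimator $\widehat f$ is $\mathcal T$-measurable and takes values in $[\kappa,1/\kappa]$ on $I^{q+1}$.
\end{assumption}

\begin{assumption}\label{a:rate}
(i) The process $(X_t,Y_t)$ is strictly stationary and ergodic, and $P(\bY_0\in I^q)>0$.
(ii) The number $J$ and the functions $h^j$ are fixed. Each $w_t^j$ is a fixed function of the history up to time $t-k$, and $\Sigma\ne0$.
(iii) $\sqrt n\,\delta_n^r\to0$ in probability.
\end{assumption}

\begin{assumption}\label{a:local}
The ratio $n_0/n$ converges. On $\F_n$,
\[
\log\frac{dP_n}{dP}=\frac1{\sqrt n}\sum_{t=-n_0}^ns_t-\frac{n+n_0}{2n}\E s_0^2+o_P(1),
\]
where $s_t$ is a fixed function of the history up to time $t$, with $\E s_t^2<\infty$ and $\E[s_t\mid\F_{t-1}]=0$ under $P$.
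\end{assumption}

\section{Proofs of lemmas}

\subsection{Proof of Lemma \ref{l:contract}}

Condition on $\mathcal T$, and write $\|\cdot\|$ for the norm of $L^2(\pi^q)$ and the associated operator norm. Put $e(y,z)=f(y\mid z)/\widehat f(y\mid z)-1$. Then $0\le1+e\le\kappa^{-2}$ and $\|e\|_{L^2(\pi^{q+1})}\le\delta/\kappa$. For $z\in I^q$, define
\[
(Tg)(z)=\int\{1+e(y,z)\}\,g(y,z_1,\dots,z_{q-1})\,\pi(dy),\qquad g_0(z)=\int\{1+e(y,z)\}h(y,z)\,\pi(dy).
\]
Integrate out $Y_t,Y_{t-1},\dots,Y_{t-k+1}$ in turn, using \eqref{H0} at each step. On the event $\{\bY_{t-k}\in I^q\}$ this gives
\begin{equation}\label{iterate}
\E[\Lambda_t\mid\F_{t-k}]=(T^k1)(\bY_{t-k}),\qquad \E[\Lambda_th_t\mid\F_{t-k}]=(T^{k-1}g_0)(\bY_{t-k}).
\end{equation}
Both expectations vanish off that event. So we must find $c$ for which $b=T^{k-1}g_0-cT^k1$ is small.

The operator $T$ has norm at most $\kappa^{-2}$ on both $L^2(\pi^q)$ and $L^\infty$. Since $\|T1-1\|\le\delta/\kappa$, we have $\|T^j1-1\|\le C\delta$ for $j\le k$. Since $h$ is centered, $g_0=\int eh\,d\pi$, and hence $\|g_0\|\le\delta/\kappa$.

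After $q$ steps, every coordinate of the state has been replaced. So $T^q$ is an integral operator with respect to $\pi^q$. Its kernel is a product of $q$ factors $1+e$, each evaluated at $q+1$ distinct coordinates of $I^{2q}$. By telescoping, the kernel is within $C\delta$ of $1$ in $L^2(\pi^{2q})$. Writing $\Pi g=\int g\,d\pi^q$, the Hilbert--Schmidt bound gives
\begin{equation}\label{rankone}
\|T^q-\Pi\|\le C\delta.
\end{equation}

Write $k-1=(r-1)q+j$ with $0\le j<q$. Put $v_i=T^{iq+j+1}1$ for $0\le i\le r-1$, so that $v_{r-1}=T^k1$. There is $\delta_0=\delta_0(q,k,\kappa)\in(0,1)$ such that $\delta\le\delta_0$ implies $\|v_i-1\|\le1/2$ for all these $i$. If $\delta>\delta_0$, the lemma holds with $c=0$ and a larger $C$.

For $\delta\le\delta_0$, let $u_0=T^jg_0$, and for $0\le i<r-1$ set
\[
a_i=\frac{\Pi u_i}{\Pi v_i},\qquad u_{i+1}=T^q(u_i-a_iv_i).
\]
Then $|a_i|\le2\|u_i\|$, and so $\|u_i-a_iv_i\|\le4\|u_i\|$. Also $\Pi(u_i-a_iv_i)=0$. By \eqref{rankone},
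\[
\|u_{i+1}\|=\|(T^q-\Pi)(u_i-a_iv_i)\|\le C\delta\|u_i\|.
\]
Since $\|u_0\|\le C\delta$, we obtain $\|u_i\|\le C\delta^{i+1}$. Unwinding the recursion gives
\[
u_{r-1}=T^{k-1}g_0-\Big(\sum_{i<r-1}a_i\Big)T^k1.
\]
Take $c=\sum_{i<r-1}a_i$ and $b=u_{r-1}$. The last display also shows that $b$ is bounded. \qed

\subsection{An estimator for H\"older classes}

\begin{lemma}\label{l:estimate}
In the setting of Theorem \ref{t:holder}, there is a $\mathcal T$-measurable estimator with values in $[\frac12,2]$ such that, under \eqref{alt} with $f\in\mathcal H$ and for large $n$,
\[
\E\delta_n^2\le C\big(n^{-2\beta/(2\beta+q+1)}+\theta^2\big).
\]
Here $C$ may also depend on $\beta$ and $B$.
\end{lemma}

\begin{proof}
We use the progressive mixture of Yang and Barron (1999). The class $\mathcal H$ contains a supremum-norm $\epsilon$-net of size $M$ with $\log M\le C\epsilon^{-(q+1)/\beta}$ (Kolmogorov and Tikhomirov, 1961). Take $n_1\asymp n$ training times $t_1<\dots<t_{n_1}$, spaced $q+1$ apart. Put a uniform prior on the net. Let $f_i$ be the posterior mean based on the likelihood factors at $t_1,\dots,t_{i-1}$.

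Let $f'$ be the point of the net nearest to $f$. Telescoping gives
\[
\prod_if_i(Y_{t_i}\mid\bY_{t_i-1})\ge M^{-1}\prod_if'(Y_{t_i}\mid\bY_{t_i-1}).
\]
Let $g_i$ be the density of $Y_{t_i}$ given $\F_{t_i-1}$. Taking logarithms and expectations yields
\[
\sum_i\E\,\mathrm{KL}(g_i\,\|\,f_i)\le\log M+\sum_i\E\,\mathrm{KL}(g_i\,\|\,f')\le\log M+Cn_1(\epsilon^2+\theta^2),
\]
where $f_i$ and $f'$ are evaluated at $\bY_{t_i-1}$. All these densities lie in $[\frac14,3]$, so the divergences are comparable to squared $L^2$ distances.

For $i\ge2$, the function $f_i$ is $\F_{t_{i-1}}$-measurable. Given $\F_{t_{i-1}}$, the vector $\bY_{t_i-1}$ has density at least $4^{-q}$. Hence $\sum_i\E\|f_i-f\|_{L^2(\pi^{q+1})}^2\le C\{1+\log M+n_1(\epsilon^2+\theta^2)\}$. Take $\widehat f=n_1^{-1}\sum_if_i$ and $\epsilon=n^{-\beta/(2\beta+q+1)}$, and use convexity.
\end{proof}

\subsection{The relay construction}

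Fix $\ell\in\{1,\dots,q\}$ and put $R=\lceil k/(q-\ell+1)\rceil$. Write $k=d_1+\dots+d_R$ with $1\le d_j\le q-\ell+1$. Let $N$ be even and $0<\epsilon\le1/(2R)$. Divide $[0,1]$ into $N$ equal cells, and $[0,1]^\ell$ into the corresponding $N^\ell$ cubes.

Let $D_j(y)\in\{\pm1\}$ encode the $j$th binary digit of the fractional part $\{Ny\}$. Let $\chi:[0,1]\to[0,1]$ be measurable, and put $\chi_N(y)=\chi(\{2^RNy\})$. For uniform $y$, the cell of $y$, the digits $D_1(y),\dots,D_R(y)$ and the remainder $\{2^RNy\}$ are independent.

Let $V_t=(Y_t,\dots,Y_{t-\ell+1})$. Let $\tau=(\tau_{j,\mathcal C})$ be an array of signs, indexed by $j\le R$ and by cubes $\mathcal C$. Define
\[
K_{j,t}=\tau_{j,\mathrm{cube}(V_t)}\,D_j(Y_t)\prod_{i=0}^{\ell-1}\chi_N(Y_{t-i}),\qquad a(y)=\sgn(y-\tfrac12)\chi_N(y).
\]
Let $P_\tau$ be the stationary law in which $Y_t$ has conditional density
\begin{equation}\label{relay}
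f_\tau(Y_t\mid\bY_{t-1})=\{1+\epsilon K_{R,t-d_R}\,a(Y_t)\}\prod_{j=1}^{R-1}\{1+\epsilon K_{j,t-d_j}K_{j+1,t}\}
\end{equation}
given $\F_{t-1}$, and in which $P(X_t=x\mid\F_{t-1},Y_t)=(1+xK_{1,t})/2$ for $x=\pm1$.

The right side of \eqref{relay} involves only $q$ lags, because $d_j+\ell-1\le q$. It integrates to one in $Y_t$. Indeed, every term in its expansion that contains a digit $D_{j+1}(Y_t)$ has integral zero, and $\int a=0$. Moreover $\frac12\le f_\tau\le2$ and $|f_\tau-1|\le2R\epsilon$. So $P_\tau$ exists and satisfies $\mathrm H_0$. It is Markov of order $q$, and it is geometrically $\beta$-mixing by Doeblin's condition.

Put $t_j=t-k+d_1+\dots+d_{j-1}$ and $\Omega_t=\prod_{j=1}^RK_{j,t_j}^2$. The variable $\Omega_t\in[0,1]$ is $\F_{t-1}$-measurable and does not depend on $\tau$. Let $Q$ be the stationary law in which $X_t$ is a fair sign independent of $(\F_{t-1},Y_t)$, and $Y_t$ has conditional density
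\[
1+\epsilon^RX_{t-k}\,\Omega_t\,a(y).
\]

\begin{lemma}\label{l:relay}
Let $\bar P$ be the average of $P_\tau$ over all sign arrays. For $n'$ consecutive observations and every $m\ge1$,
\[
\mathrm{TV}(\bar P,Q)\le C(n'+m)^2N^{-\ell}+Ce^{-m/C}.
\]
\end{lemma}

\begin{proof}
Label the observations $1,\dots,n'$. Instead of using the stationary law, draw $Y_{-m-q+1},\dots,Y_{-m}$ independently and uniformly, and run the process from time $1-m$. The conditional densities of $Y_t$ are at least $1/2$. So Doeblin coupling shows that this changes the law of the observations by at most $Ce^{-m/C}$, uniformly in $\tau$.

With respect to Lebesgue measure for the $Y$'s and fair signs for the $X$'s, the whole path has density
\[
L_\tau=\prod_{t=1-m}^{n'}f_\tau(Y_t\mid\bY_{t-1})\,(1+X_tK_{1,t}).
\]
Let $E$ be the event that the windows $V_t$ in this path all lie in different cubes. On $E$, the signs attached to different pairs $(j,t)$ are independent when $\tau$ is uniform.

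Each such sign occurs in at most two factors of $L_\tau$. The factors therefore split into chains that share no sign. The chain ending at time $t$ is
\[
(1+X_{t_1}K_{1,t_1})\prod_{j=1}^{R-1}(1+\epsilon K_{j,t_j}K_{j+1,t_{j+1}})\cdot\{1+\epsilon K_{R,t_R}\,a(Y_t)\}.
\]
When we expand it and average over the signs, only the empty product and the full product survive. Its average is thus $1+\epsilon^RX_{t-k}\Omega_ta(Y_t)$. If a chain is cut by either end of the path, only the empty product survives, and the average is $1$. Consequently, on $E$, the average of $L_\tau$ equals
\[
L^\circ=\prod_{t=k+1-m}^{n'}\{1+\epsilon^RX_{t-k}\Omega_ta(Y_t)\}.
\]

This is a probability density, and it has the transitions of $Q$ after the first $k$ steps. Doeblin coupling for this chain, whose order is at most $k+q$, shows that its law on the observations is within $Ce^{-m/C}$ of $Q$.

Two probability densities that agree on $E$ are within total variation distance $P^\circ(E^c)$, where $P^\circ$ has density $L^\circ$. Fix $u<t$. For $V_u$ and $V_t$ to lie in the same cube, each $Y_{t-i}$ with $0\le i<\ell$ must fall in the cell of the earlier value $Y_{u-i}$. By successive conditioning, this has $P^\circ$-probability at most $(2/N)^\ell$. A union bound over $(u,t)$ finishes the proof.
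\end{proof}

\section{Main proofs}

\subsection{Proof of Theorem \ref{t:finite}}

Condition on $\mathcal T$. Write $O_2$ for a random variable whose conditional second moment is at most $C/n$. We use two facts.

First, let $G_t$ be $\F_t$-measurable and $1\le j\le k+q$. The variables $G_t-\E[G_t\mid\F_{t-j}]$ are orthogonal at lags of $j$ or more. Hence
\begin{equation}\label{average}
\E\Big[\big(\En\{G_t-\E[G_t\mid\F_{t-j}]\}\big)^2\,\Big|\,\mathcal T\Big]\le\frac{2j}n\max_t\E[G_t^2\mid\mathcal T].
\end{equation}

Second, given $\F_{t-k-q}$, the law of any initial segment of $(Y_{t-k-q+1},\dots,Y_t)$ has a density at most $C$ on the corresponding power of $I$, with respect to the product of $\pi$. Take $c$ and $b$ from Lemma \ref{l:contract}, and put
\[
U_t=\Lambda_t(h_t-c),\qquad U_t^0=\Lambda_t^0h_t,\qquad b_t=\one\{\bY_{t-k}\in I^q\}b(\bY_{t-k}).
\]
These variables are bounded by $C$. Telescoping the product in \eqref{weights} and using the density bound gives
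\begin{equation}\label{moments}
\E\big[(\Lambda_t-\Lambda_t^0)^2+(U_t-U_t^0)^2\,\big|\,\F_{t-k-q}\big]\le C\delta^2,\qquad \E\big[|b_t|\,\big|\,\F_{t-k-q}\big]\le C\delta^r.
\end{equation}
By \eqref{average} with $j=k+q$,
\begin{equation}\label{empirical}
\En|\Lambda_t-\Lambda_t^0|+\En|U_t-U_t^0|\le C\delta+O_2,\qquad \En|b_t|\le C\delta^r+O_2.
\end{equation}

Write $s_u=s_u(Y_u)\one\{Y_u\in I\}$, and let $H_t=\prod_{u=t-k+1}^t(1+\theta s_u)$. Dividing by $H_t$ cancels the perturbation in \eqref{alt} at each step of the calculation \eqref{iterate}. Therefore $\E[U_t/H_t\mid\F_{t-k}]=b_t$. Also $1-1/H_t=\theta\sum_us_u+O(\theta^2)$. So, for $v_t=w_t$ or $v_t=1$,
\[
v_tU_t=\frac{v_tU_t}{H_t}+\theta v_tU_t^0s_t+\theta v_tU_t^0\sum_{u=t-k+1}^{t-1}s_u+O(\theta|U_t-U_t^0|+\theta^2).
\]

By \eqref{average} with $j=k$ and by \eqref{empirical}, the average of the first term is at most $C\delta^r+O_2$ in absolute value. Since $h$ is centered under $\pi$, we have $|\E[U_t^0\mid\F_{t-1}]|\le C\theta$. So \eqref{average} with $j=1$ bounds the average of the third term by $C\theta^2+O_2$. The last term is controlled by \eqref{empirical}. Hence
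\begin{equation}\label{expansion}
\big|\En[v_tU_t]-\theta\,\En[v_tU_t^0s_t]\big|\le C(\delta^r+\theta\delta+\theta^2)+O_2.
\end{equation}

Because $\En[(w_t-\bar w)\Lambda_t]=0$, we have the exact identity
\begin{equation}\label{identity}
S_n=\En[w_tU_t]-\bar w\,\En[U_t],\qquad|\bar w|\le1.
\end{equation}
Apply \eqref{expansion} to both terms. It remains to replace $\bar w$ by $\bar w^0$. The definitions give
\[
(\bar w-\bar w^0)\En[\Lambda_t^0]=\En[(w_t-\bar w)(\Lambda_t-\Lambda_t^0)].
\]
Since $|U_t^0s_t|\le\Lambda_t^0$, the replacement costs at most $2\theta\,\En|\Lambda_t-\Lambda_t^0|\le C\theta\delta+O_2$. \qed

\subsection{Proof of Theorem \ref{t:null}}

Under $\mathrm H_0$, the centering of $h$ gives $\E[U_t^0\mid\F_{t-1}]=0$. So $\zeta_t$ is a bounded, stationary and ergodic martingale difference sequence.

Consider one pair $(w,h)$. By \eqref{identity},
\[
S_n=\En[\zeta_t]+\En[(w_t-w^0)(U_t-U_t^0)]-(\bar w-w^0)\En[U_t].
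\]
In the middle term, the summand has conditional mean $(w_t-w^0)b_t$ given $\F_{t-k}$. By \eqref{average} and \eqref{moments}, this term is $O_p(\delta_nn^{-1/2}+\delta_n^r)=o_p(n^{-1/2})$.

For the last term, \eqref{expansion} with $\theta=0$ gives $\En[U_t]=O_p(n^{-1/2})$. Moreover $\E\Lambda_t^0=P(\bY_0\in I^q)>0$. The ergodic theorem and \eqref{empirical} then give $\bar w\to w^0$ in probability, so the last term is also $o_p(n^{-1/2})$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) completes the proof. \qed

\subsection{Proofs of Corollary \ref{c:consistent} and Theorem \ref{t:local}}

In Corollary \ref{c:consistent}, $\delta^r+\theta\delta+\theta^2$ is bounded by a constant times $\theta^2$, because $r\ge2$. For small $\theta_0$, Theorem \ref{t:finite} therefore gives $|S_n|\ge\theta\gamma_0/2-o_p(1)$ for the relevant pair.

For Theorem \ref{t:local}, both $\zeta_t$ and $s_t$ are martingale differences for $(\F_t)$ under $P$. Stationarity gives the Lindeberg condition, and the ergodic theorem gives convergence of the conditional covariances. Hence $\sqrt n\,\En[\zeta_t]$ and $\log(dP_n/dP)$ are jointly asymptotically normal, with covariance $\E[\zeta_ts_t]$. The limit of the log likelihood ratio has mean equal to minus half its variance, so $P_n$ is contiguous to $P$. Apply Theorem \ref{t:null} and Le Cam's third lemma (van der Vaart, 1998, Example 6.7). \qed

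\subsection{Proof of Theorem \ref{t:boot}}

Given the data, $\sqrt n\,\En[\xi_t\widehat\zeta_t]$ is exactly $N(0,\widehat\Sigma)$, where $\widehat\Sigma=\En[\widehat\zeta_t\widehat\zeta_t^\top]$. Under the null, \eqref{empirical}, the convergence of $\bar w$ and the ergodic theorem give $\widehat\Sigma\to\Sigma$ in probability.

Let $Z\sim N(0,\Sigma)$. Since $\Sigma\ne0$, the distribution function of $\|Z\|_\infty$ is continuous and strictly increasing on $[0,\infty)$. So $\widehat c_\alpha$ converges in probability to its $1-\alpha$ quantile $c_\alpha$. This proves the first claim. The second follows because $|\widehat\zeta_t^j|\le2\kappa^{-k}$, which keeps $\widehat c_\alpha$ bounded.

By contiguity, $\widehat c_\alpha\to c_\alpha$ under $P_n$ as well. The vector $\Gamma$ lies in the range of $\Sigma$, since $a^\top\Sigma a=0$ implies $a^\top\zeta_t=0$. Suppose $\Gamma\ne0$, and consider the function $x\mapsto P(\|Z+x\Gamma\|_\infty\le c_\alpha)$. It is nonincreasing on $[0,\infty)$ by Anderson (1955). It is also real analytic and tends to zero. Hence it is strictly decreasing there, which proves the third claim. \qed

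\subsection{Proof of Theorem \ref{t:minimax}}

(i) By Theorem \ref{t:finite} and Chebyshev's inequality, there is $C_1$ such that, with probability at least $1-\alpha$,
\[
|S_n-\theta\gamma_n|\le C_1(n^{-1/2}+\delta^r+\theta\delta+\theta^2).
\]
Taking $\theta=0$ gives the size. For the power, take $c_0=\min\{1/2,\gamma_0/(4C_1)\}$ and $C_2=5C_1/\gamma_0$. On the event $|\gamma_n|\ge\gamma_0$, the display then gives
\[
|S_n|\ge\theta\gamma_0/2-C_1(n^{-1/2}+\delta^r)>C_1(n^{-1/2}+\delta^r).
\]

(ii) The law $Q_0$ belongs to $\mathcal N(\delta)$. Conditioning on $X$ shows that, on the sample, $\mathrm{KL}(Q_\theta\|Q_0)\le(2n+1)\theta^2$. Pinsker's inequality gives the first bound.

For the second, let $\theta>0$ and use the relay construction with $\ell=1$, $\chi\equiv1$ and $\epsilon=\theta^{1/r}\le\delta/(2r)$. Then $R=r$ and $|f_\tau-1|\le\delta$, so every $P_\tau$ lies in $\mathcal N(\delta)$. Also $\Omega_t=1$, so $Q=Q_\theta$ for every $N$. A test of size $\alpha$ rejects with probability at most $\alpha$ under $\bar P$. Let $N\to\infty$ and then $m\to\infty$ in Lemma \ref{l:relay}. \qed

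\subsection{Proof of Proposition \ref{p:mean}}

Use $N$ cells with $N$ even, and put $K(y)=\tau_{\mathrm{cell}(y)}D_1(y)D_2(y)$. On each cell, $K$ is orthogonal to both $1$ and $y$. Let the $X_t$ be independent fair signs, and let $Y_t$ have conditional density
\[
\{1+\tfrac12X_{t-k+1}K(y)\}\{1+2\theta K(Y_{t-1})\sgn(y-\tfrac12)\}.
\]
This is a density, and its mean is $\frac12+\frac\theta2K(Y_{t-1})$. So the stationary version belongs to the stated null class.

When all the $Y_t$ lie in different cells, the sign attached to $Y_{t-1}$ occurs in exactly two factors of the likelihood. Their product averages to $1+\theta X_{t-k}\sgn(Y_t-\frac12)$. The conditional densities lie in $[\frac14,\frac94]$, so the coupling and collision bounds in the proof of Lemma \ref{l:relay} apply with different constants. The mixtures over $\tau$ thus converge to $Q_\theta$ in total variation as $N\to\infty$. \qed

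\subsection{Proof of Proposition \ref{p:omnibus}}

Under $P^*$, $Y_t$ has law $\pi$ and is independent of $\F_{t-1}$. Since $k>q$, the vector $\bY_{t-1}$ has law $\pi^q$ and is independent of $\F_{t-k}$. Furthermore,
\[
\int(y-\bar y)(y-m(z))\,\pi(dy)=|I|^2/12\quad\text{for every }z.
\]
Put $\bar\Delta=\E^*[\Delta_t\mid\bX_{t-k},\bY_{t-1}]$. For the complex features \eqref{features}, the shift is therefore a positive constant times
\[
\E^*\big[(w_t-\E^*w_t)e^{i\mu^\top\bY_{t-1}}\bar\Delta\big]=\E^*\Big[e^{i\nu^\top\arctan\bX_{t-k}+i\mu^\top\bY_{t-1}}\big(\bar\Delta-\E^*[\bar\Delta\mid\bY_{t-1}]\big)\Big].
\]
The equality uses the independence of $\bX_{t-k}$ and $\bY_{t-1}$ under $P^*$.

The right side is the Fourier transform of a finite signed measure with bounded support, so it is real analytic in $(\mu,\nu)$. It vanishes identically exactly when $\bar\Delta=\E^*[\bar\Delta\mid\bY_{t-1}]$ almost surely. In that case it vanishes at $(\pm\mu,\pm\nu)$, and so all four real shifts are zero. Otherwise its zero set is Lebesgue null, and off that set at least one real shift is nonzero. This proves the equivalence.

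In case (a), $\bar\Delta=\Delta_t$. In case (b), $X$ keeps its law under $P^*$ and remains independent of $Y$. So $\bar\Delta$ is $\E[\Delta(\bX_{t-1},z)\mid\bX_{t-k}]$ evaluated at $z=\bY_{t-1}$. The companion matrix of $X$ is invertible. Hence all canonical correlations $\varrho_1,\dots,\varrho_p$ between $\bX_{t-1}$ and $\bX_{t-k}$ are positive.

In canonical coordinates, conditional expectation maps the Hermite polynomial of multi-index $(j_1,\dots,j_p)$ to $\prod_i\varrho_i^{j_i}$ times the same polynomial. It is therefore injective on $L^2$, and it maps nonconstant functions to nonconstant functions. \qed

\subsection{Proof of Theorem \ref{t:holder}}

(i) Use the estimator of Lemma \ref{l:estimate}. The condition on $k$ says that $r\beta/(2\beta+q+1)\ge1/2$. So, for $\theta\in\{0,An^{-1/2}\}$ and large $n$, Markov's inequality gives $\delta_n^r\le C'n^{-1/2}$ with probability at least $1-\alpha/2$. The constant $C'$ does not depend on $A$. On that event, $\theta\delta_n+\theta^2=o(n^{-1/2})$.

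Theorem \ref{t:finite} now gives $|S_n-\theta\gamma_n|\le C''n^{-1/2}$ with probability at least $1-\alpha$, again with $C''$ independent of $A$. Reject when $|S_n|>C''n^{-1/2}$, and take $A>2C''/\gamma_0$.

(ii) Fix any $A>0$. Use the relay construction with $\ell=\lceil q/2\rceil$, so that $q-\ell+1=\lfloor q/2\rfloor+1$ and the hypothesis reads $4\beta R<\ell$. Let $\chi$ be infinitely differentiable, with compact support in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Take
\[
\epsilon=(An^{-1/2})^{1/R},\qquad N\asymp(n^2\log n)^{1/\ell},\qquad m=n.
\]
Lemma \ref{l:relay} gives $\mathrm{TV}(\bar P,Q)\to0$.

The cutoffs $\chi_N$ vanish near every discontinuity of the signs and digits. So $f_\tau-1$ is smooth, with derivatives of order $j$ bounded by a constant times $\epsilon N^j$. Its $\beta$-H\"older norm is thus $O(\epsilon N^\beta)$, which tends to zero because $4\beta R<\ell$. Hence every $f_\tau$ belongs to $\mathcal H$ for large $n$.

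The law $Q$ satisfies \eqref{alt} with $f\equiv1$, $\theta=An^{-1/2}$ and $s_t(y)=X_{t-k}\Omega_ta(y)$. For this law,
\[
\gamma_n\ge\En[\Omega_t\chi_N(Y_t)]-|\En X_{t-k}|.
\]
We have $\Omega_t\chi_N(Y_t)=1$ whenever $\chi_N$ equals one at each of $Y_{t-k-q+1},\dots,Y_t$. Given $\F_{t-k-q}$, this event has probability at least $4^{-k-q}$. By \eqref{average}, $Q(\gamma_n\ge\gamma_0)\to1$.

So $Q$ is one of the alternatives in the definition of testability. Yet every test of size $\alpha$ has power at most $\alpha+o(1)<1-2\alpha$ against it.

Finally, let $\beta\le q/16$. If $k\le q^2/(32\beta)$, then
\[
R\le\lceil2k/q\rceil<q/(16\beta)+1\le q/(8\beta)\le\ell/(4\beta),
\]
so (ii) applies. If $k\ge2q^2/\beta$, then $r\ge2q/\beta\ge1+(q+1)/(2\beta)$, so (i) applies. \qed

\end{document}
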